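\documentclass[DIV=14]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\fl}{fl}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ul}{u_\ell}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\trans}{^{\top}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{Worst-case convergence of repeated\\low-precision preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $m\times n$ matrix $X$ that is numerically singular in a low precision can be
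preconditioned repeatedly with factors computed in that precision. For unshifted
factorizations, the usual justification is that every step lowers the condition
number. We show that this can fail and that convergence does not depend on it.
If the factors are triangular and columnwise backward stable, and the
preconditioned matrix is recomputed from $X$ at each step, then the iteration
reaches a well-conditioned matrix with a working-precision residual, whatever
the rounding errors. The result requires that the backward error and
$u\kappa_2(X)$, with $u$ the working unit roundoff, lie below an inverse
polynomial in $n$, and that no overflow or underflow occur. It covers
Householder QR and, when the computed $L$ factors are well conditioned,
LU--CholeskyQR. With an inexpensive rescaling, the number of steps is
$O(n\log(2\kappa_2(X)))$, and the factor $n$ is necessary. Triangularity cannot
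be dropped: Rump's inversion method, with exact products, cycles on a
$4\times4$ matrix even though every inverse it computes is exact.
\end{abstract}

\section{Preconditioning beyond the low precision}
\label{sec:intro}

Let $X\in\R^{m\times n}$ have rank $n$, and let $u\le\ul$ be the unit roundoffs
of a working precision and a low precision. We look for a nonsingular
$R\in\R^{n\times n}$ and a computed $\wh Q\approx XR^{-1}$ such that
\begin{equation}
\label{eq:goal}
\kappa_2(\wh Q)=O(1),\qquad \norm{X-\wh QR}_2=O(u)\norm{X}_2.
\end{equation}
Given such a pair, CholeskyQR applied to $\wh Q$ completes a stable
orthogonalization of $X$.

When $\ul\kappa_2(X)\ll1$, the triangular factor of a low-precision QR
factorization is a suitable $R$. Kressner, Ma, and Shao~\cite{kms23} use this
preconditioner, which we call mpHQR. For larger condition numbers, Liu and
Fasi~\cite{lifa26} start from $Q=X$ and $R=I_n$ and repeat
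\begin{equation}
\label{eq:update}
T\gets\texttt{PREC}(Q),\qquad Q\gets QT^{-1},\qquad R\gets TR.
\end{equation}
The fastest of their three choices of \texttt{PREC} is mpLUCQR. It obtains the
partially pivoted factors $\wh L$ and $\wh U$ and the product
$\wh L\trans\wh L$ in precision $\ul$. It then computes the Cholesky factor
$\wh S$ of this product and $T=\wh S\wh U$ in precision $u$. Their convergence
result assumes that
\begin{equation}
\label{eq:law}
\frac{\chi_{\max}}{\chi_{\min}}\le1+(n\rho+\sqrt n)\ul\kappa_2(X),
\end{equation}
where $\chi_{\max}$ and $\chi_{\min}$ are the extreme values of
$\norm{Xz}_2/\norm{\wh L\wh Uz}_2$ and
$\rho=\norm{\abs{\wh L}\abs{\wh U}}_2/\norm{X}_2$. They ask for a weaker
assumption, or for a change to the algorithm that admits a stronger result. They
also ask for a cheap and reliable stopping test.

Estimates like~\eqref{eq:law} have a long history. Rump's method for inverting
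extremely ill-conditioned matrices~\cite{rump09}, devised around 1984, rests on
the observation that a computed inverse lowers the condition number by about the
unit roundoff. Oishi et al.~\cite{otor07} prove that a modified method converges
under further assumptions on the computed quantities. Ogita~\cite{ogit10} builds
iterations with triangular LU and QR factors on the same observation, and Carson
and Higham~\cite{cahi17} use it in iterative refinement. It is commonly
explained by the tendency of rounding to raise small singular values, which
Boutsikas, Drineas, and Ipsen~\cite{bdi23} and Dexter et al.~\cite{dbmid24}
establish under various conditions. The worst-case analyses that we know of
either keep the matrix numerically nonsingular in the precision of the
factorization or add a shift~\cite{fkny20,lifa26,yoo14}. The shift must dominate
the rounding errors, so it requires a bound on them.

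We ask what happens in the worst case without a shift. We prove
that~\eqref{eq:goal} is reached with no assumption on the progress of individual
steps, provided that $T$ is triangular and columnwise backward stable, that
$u\kappa_2(X)$ is small enough, and that $Q$ is recomputed as $XR^{-1}$ instead
of being updated. The reason is that the leading columns, once well conditioned,
stay so, and the next column then improves at every step. The remaining columns
may deteriorate without limit in the meantime. The improvement of a single
column is the mechanism behind iterated Gram--Schmidt~\cite{dgks76}. Working
from the original matrix and a triangular preconditioner is also the basis of
the Q-less methods of Balabanov, Melnichenko, and Mahoney~\cite{bmm26}.

Section~\ref{sec:main} gives the convergence theorem, a stopping test, and lower
bounds on the number of steps. Section~\ref{sec:examples} works out examples in
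round-to-nearest arithmetic. They show that~\eqref{eq:law} is false in general,
that~\eqref{eq:update} can return an orthonormal basis of the wrong subspace,
and that Rump's method can cycle. The longer proofs are in the appendices.

\section{An iteration that needs no assumption on individual steps}
\label{sec:main}

Throughout, arithmetic is binary with rounding to nearest, and overflow and
underflow are excluded. The columns of $X$, $Y$, and $Q$ are $x_j$, $y_j$, and
$q_j$.

\subsection{The iteration}

For $Y\in\R^{m\times n}$ and $z\in\R^n$, let
$\omega_Y(z)=\sum_j\abs{z_j}\norm{y_j}_2$. Given $\gamma\ge1$ and $\theta>0$, we
call a nonsingular upper triangular $T$ a \emph{$(\gamma,\theta)$-factor} of $Y$
if
\begin{equation}
\label{eq:factor}
\norm{Yz}_2\le\gamma\norm{Tz}_2+\theta\omega_Y(z),\qquad
\norm{Tz}_2\le\gamma\norm{Yz}_2+\theta\omega_Y(z)
\end{equation}
for every $z$ that has $z_j=0$ whenever $y_j=0$. This is a weak form of
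columnwise backward stability. It holds with $\gamma=1$ if $T$ is the exact
triangular QR factor of $Y+E$, where $\norm{Ee_j}_2\le\theta\norm{y_j}_2$ for
all $j$. For numerically singular $Y$, it does not bound
$\kappa_2(YT^{-1})$.

Nonsingularity is easy to enforce. If a factorization returns $t_{jj}=0$, we
replace this entry by any nonzero number of modulus at most $\ul\norm{y_j}_2$,
or by $1$ if $y_j=0$. This adds at most $\gamma\ul$ to $\theta$, and we regard
it as part of \texttt{PREC}. Nonzero pivots are kept, however small.

\begin{algorithm}[t]
\caption{Repeated preconditioning with recomputation}
\label{alg:main}
\begin{algorithmic}[1]
\Require $X\in\R^{m\times n}$; a routine \texttt{PREC} that returns
$(\gamma,\theta)$-factors.
\State Set $R\gets I_n$.
\For{$k=0,1,2,\dots$}
\State (Optional safeguard.) For each $j$, halve column $j$ of $R$ while
$\norm{Re_j}_2>2\gamma\norm{x_j}_2$.
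\State Set $R_k\gets R$ and solve $\wh Q_kR_k=X$ by substitution in precision $u$.
\State Set $T_k\gets\texttt{PREC}(\wh Q_k)$.
\State Set $R\gets T_kR_k$ in precision $u$.
\EndFor
\end{algorithmic}
\end{algorithm}

The iteration is Algorithm~\ref{alg:main}. Without the safeguard, it has the
same operation count as~\eqref{eq:update}, and the two coincide when the solves
and the products with $R$ are exact. Once the column norms of $X$ are known, the
safeguard needs $O(n^2)$ operations per step.

\subsection{Convergence and termination}

\begin{theorem}[Global convergence]
\label{thm:main}
Let every $T_k$ in Algorithm~\ref{alg:main} be a $(\gamma,\theta)$-factor of
$\wh Q_k$, and assume that
\begin{equation}
\label{eq:rate}
\varrho:=40\gamma^5\sqrt n\,\bigl(\theta+30\gamma^4n^2u\kappa_2(X)\bigr)<1.
\end{equation}
Then, with or without the safeguard, there is an $N$ such that all $k\ge N$
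satisfy
\begin{equation}
\label{eq:result}
\kappa_2(\wh Q_k)\le2\gamma^2,\qquad
\norm{X-\wh Q_kR_k}_2\le2\gamma^2n^2u\norm{X}_2.
\end{equation}
With the safeguard, one can take
\begin{equation}
\label{eq:count}
N=1+(n-1)\left\lceil
\frac{\log\bigl(4\gamma^2\kappa_2(X)\bigr)}{\log(1/\varrho)}\right\rceil.
\end{equation}
The same conclusions hold if $R$ is initialized to any nonsingular upper
triangular matrix.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Convergence can be detected from the latest $n\times n$ factor, with no estimate
of $\kappa_2(\wh Q_k)$.

\begin{proposition}[Stopping test]
\label{prop:stop}
Under the assumptions of Theorem~\ref{thm:main}, stop as soon as $\wh Q_k$ has
no zero column and $\kappa_2(T_k)\le3\gamma^4$. Then the iteration stops at some
$k\le N$, and
\[
\kappa_2(\wh Q_k)\le4\gamma^6,\qquad
\norm{X-\wh Q_kR_k}_2\le4\gamma^6n^2u\norm{\wh Q_kR_k}_2.
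\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{Application to known preconditioners}

The theorem of Liu and Fasi on mpLUCQR has four hypotheses. Two concern only
$\kappa_2(\wh L)$, and we keep them. The other two involve $\kappa_2(\wh U)$ and
$\chi_{\max}/\chi_{\min}$, and neither quantity appears below.

\begin{corollary}[Convergence with mpLUCQR]
\label{cor:lu}
Let \texttt{PREC} be mpLUCQR. Suppose that $\kappa_2(\wh L)\le\lambda$ at every
call, where
\begin{equation}
\label{eq:lambda}
\lambda^2\max\{mn\ul,\,n(n+1)u\}\le\frac1{64},\qquad
225n^2\lambda\ul+1450n^{5/2}u\kappa_2(X)<1.
\end{equation}
Then no Cholesky factorization breaks down, and Theorem~\ref{thm:main} and
Proposition~\ref{prop:stop} apply with $\gamma=1.02$ and
$\theta=5n^{3/2}\lambda\ul$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:lu}.
\end{proof}

Partial pivoting always allows $\lambda=2^{n-1}\sqrt{mn}$. For fixed dimensions
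and small enough $\ul$ and $u\kappa_2(X)$, the corollary therefore has no
hypothesis on computed quantities.

\begin{table}[t]
\centering
\caption{Parameters in~\eqref{eq:factor}. Factors that depend on the dimensions,
on $\wh L$, or on the sketch are omitted from $\theta$.}
\label{tab:prec}
\begin{tabular}{llll}
\toprule
\texttt{PREC} & $\gamma$ & $\theta$ & Requirement\\
\midrule
mpHQR & $1$ & $O(\ul)$ & \\
Randomized QR & distortion of the sketch & $O(\ul)$ & sketch embeds the range of $Y$\\
Plain LU, $T=\wh U$ & $\max\{\norm{\wh L}_2,\norm{\wh L^+}_2\}$ & $O(\ul)$ & $\wh L$ well conditioned\\
mpLUCQR & $1.02$ & $O(\ul)$ & $\wh L$ well conditioned\\
Gram-based & $1$ & $O(\sqrt{\ul})$ & equilibrated columns\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:prec} lists further choices of \texttt{PREC}. Its first two rows
follow from the columnwise error bounds for Householder
QR~\cite[Thm.~19.4]{high02} and for matrix products. The third follows from the
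bound on $E$ in Appendix~\ref{app:lu}.

For the last row, scale the columns of $Y$ by powers of two to have norms in
$[1,2)$, so that $\norm z_2\le\omega_Y(z)$. Then
$\norm{T\trans T-Y\trans Y}_2\le\theta^2$ implies~\eqref{eq:factor} with
$\gamma=1$. If the computed Gram matrix $\wh G$ has error $\epsilon$, replacing
its eigenvalues by their absolute values changes it by at most $2\epsilon$.
Thus the table includes the absolute value correction in the mpEVDQR algorithm
of~\cite{lifa26}, provided that the columns are equilibrated and the factor is
reduced to triangular form.

\subsection{Sharpness of the iteration count}

Estimate~\eqref{eq:law} predicts about $\log\kappa_2(X)/\log(1/\ul)$ steps,
with no factor $n$. In the worst case, that factor is present.

\begin{theorem}[Lower bounds]
\label{thm:lower}
Let $n\ge2$. The following statements hold for Algorithm~\ref{alg:main}, with or
without the safeguard.
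\begin{enumerate}
\item[(a)] For every integer $t\ge1$ and every $0<\eta\le1/4$, there are an $X$
with $\kappa_2(X)\le2n\eta^{-t-1}$ and a run with $u=0$ and
$(1,3\eta)$-factors in which $\kappa_2(\wh Q_k)\ge\eta^{-2}$ for
$1\le k\le(n-1)t$.
\item[(b)] Let $u\le\ul^2\le2^{-8}$, and let \texttt{PREC} be plain LU with
partial pivoting in precision $\ul$, with ties going to the first row. There is
a working-precision matrix $X$ with $\kappa_2(X)\le23n^{3/2}/\ul$ for which
$\kappa_2(\wh Q_k)\ge1/u$ for $1\le k\le n-1$. In these steps no pivot vanishes,
and the singular values of $\wh L$ lie in $[1/2,2n]$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For small enough $\eta$, the bound~\eqref{eq:count} is at most $1+(n-1)(t+2)$ in
case~(a). For small enough $\ul$, it is at most $2n-1$ in case~(b). In~(a) the
backward errors are chosen freely, whereas in~(b) they are actual rounding
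errors.

\begin{remark}
These lower bounds do not apply to shifted factors. Suppose that $\theta$ is
known, let $D=\diag(\norm{y_j}_2)$, and define $T_s$ by
$T_s\trans T_s=T\trans T+n\theta^2D^2$. For $Y$ of full rank,
\eqref{eq:factor} gives
$\kappa_2(YT_s^{-1})\le\sqrt{1+\gamma^2}\,(\gamma+2\sqrt n\,\theta\kappa_2(Y))$.
This is the argument behind shifted CholeskyQR~\cite{fkny20}.
Algorithm~\ref{alg:main} does not use the value of $\theta$.
\end{remark}

\section{Examples in round-to-nearest arithmetic}
\label{sec:examples}

The examples in this section are computed exactly by hand. We take $\ul=2^{-p}$
with $p\ge4$ and $u\le\ul^2$, and we write $\fl$ for rounding to precision
$\ul$. Ties in pivoting go to the first row, and the rows of $\wh L$ are listed
in their original order.

\subsection{Effect of a single step}

No bound that is polynomial in $n$ and $\ul\kappa_2(X)$ can
replace~\eqref{eq:law}, even for square matrices whose pivots are all computed
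exactly.

\begin{proposition}[Failure of the one-step estimate]
\label{prop:onestep}
Let $n=2h+1$, and let $\delta\le1$ be a power of two. There is a
working-precision $X\in\R^{n\times n}$ with $\kappa_2(X)\le10/\delta$,
$\wh L=I_n$, and $\rho\le1+\ul$, for which
\[
\frac{\chi_{\max}}{\chi_{\min}}
\ge\Bigl(\frac{\ul}{8\delta}\Bigr)^{h}
\ge\Bigl(\frac{\ul\kappa_2(X)}{80}\Bigr)^{h}.
\]
\end{proposition}

\begin{proof}
Let $s=2^{-\lceil p/2\rceil-1}$, so that $\ul/8\le s^2\le\ul/4$. Put
$X=B_1\diag(\delta,1,\delta,\dots,1,\delta)B_2$, where
\[
B_1=I_n+(1+s)\sum_{i=1}^he_{2i-1}e_{2i}\trans,\qquad
B_2=I_n+(1-s)\sum_{i=1}^he_{2i}e_{2i+1}\trans.
\]
Then $\kappa_2(B_1)\kappa_2(B_2)\le(2+(1+s)^2)\cdot3<10$. The matrix $X$ is
nonnegative and upper triangular, so $\wh L=I_n$ and $\wh U=\fl(X)$. Rounding
changes only the entries $(2i-1,2i+1)$, from $1-s^2$ to $1$. Define $z$ by
\[
z_n=1,\qquad z_{2i}=-(1-s)z_{2i+1},\qquad z_{2i-1}=-(s^2/\delta)z_{2i+1}.
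\]
Then $\wh Uz=\delta e_n$ and $(Xz)_1=\delta z_1$, whence
$\chi_{\max}\ge(s^2/\delta)^h$. The vector $e_1$ gives $\chi_{\min}\le1$.
\end{proof}

\subsection{Effect of the safeguard and of recomputation}

The next two examples use $\eta=\ul/4$, a large power of two $M$, and the
vectors
\[
a=(1,1,1,1,0,0)\trans,\quad g=(1,-1,1,-1,0,0)\trans,\quad
f=(1,1,-1,-1,0,0)\trans,\quad v=g+e_5/M.
\]
The first shows that without the safeguard, $N$ in Theorem~\ref{thm:main} has no
bound in terms of the dimensions, the precisions, and $\kappa_2(X)$.

\begin{proposition}[Arbitrarily slow convergence]
\label{prop:slow}
The matrix $X=[a,\ a+\eta v,\ \eta e_5+3e_6]$ has $\kappa_2(X)\le13/\ul$. For
every $K$, if $M$ is large enough, Algorithm~\ref{alg:main} with mpLUCQR and no
safeguard has $\kappa_2(\wh Q_k)\ge1/u$ for $1\le k\le K$.
\end{proposition}

\begin{proof}
We have $\norm X_F^2\le18$, and deleting row 5 shows that
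$\sigma_{\min}(X)\ge1.4\eta$. Since $\fl(x_2)=a+(\eta/M)e_5$, the first call
gives $\wh L=[a,e_5,e_6]$ and $\wh S=\diag(2,1,1)$. Hence $R_1$ has the form
\[
R_k=\mat{2&2&0\\0&\eta/c&-3\alpha/c\\0&0&3},
\qquad\text{with $\abs c$ and $3\abs\alpha$ powers of two,}
\]
where $c=M$ and $\alpha=-\eta M/3$.

Suppose that $R_k$ has this form with $1\le\abs\alpha\le\eta M/3$ and
$M\ge1/u$. The number $\alpha$ is one third of a unit in the last place away
from $\wh\alpha=\fl(\alpha)$. Thus $\abs{\alpha-\wh\alpha}=\ul\abs\alpha/2$, and
rounding first to precision $u$ does not change $\wh\alpha$. It follows that
$\fl(\wh Q_k)=[a/2,\ cv,\ \wh\alpha g+\beta e_5+e_6]$ with $\abs\beta\le\eta$.
Elimination gives $\wh L=[a,\ (a-v)/2,\ \mu e_5+e_6]$ with $\abs\mu\le2\eta$.
With $\zeta=-\mu/(2M)$, the other computed factors are
\[
\wh U=\mat{1/2&c&\wh\alpha\\0&-2c&-2\wh\alpha\\0&0&1},\qquad
\wh S=\mat{2&1&0\\0&1&\zeta\\0&0&1},\qquad
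T_k=\mat{1&0&0\\0&-2c&-2\wh\alpha\\0&0&1}.
\]
Here $(2M)^{-2}$ and $\mu^2$ are lost in forming $\wh L\trans\wh L$, $\zeta^2$
in the Cholesky factorization, and $\zeta$ in $\wh S\wh U$. The product $T_kR_k$
is computed exactly. It has the form above, with $c$ replaced by $-1/2$ and
$\alpha$ by $\alpha-\wh\alpha$. Therefore
$\kappa_2(\wh Q_k)\ge\abs\alpha=(\ul/2)^{k-1}\eta M/3$ for as long as this number
is at least one.
\end{proof}

The second example shows that recomputation is needed. Take binary32 and
binary64 arithmetic, $M=2^{55}$, and
\[
X=[a,\ a+\eta v,\ f+e_5],\qquad\kappa_2(X)\approx2^{27}\approx1.3\times10^8.
\]
Run~\eqref{eq:update} with mpLUCQR. The first call has
$\wh L=[a,\ e_5,\ (a-f)/2]$ and yields
\[
T=\mat{2&2&0\\0&\eta/M&1\\0&0&-2},\qquad\wh Q=[a/2,\ Mv,\ Mg/2].
\]
The exact third column is $(Mg-f)/2$, but $f$ is lost in binary64. The second
call has $\wh L=[a,\ (a-v)/2,\ e_5]$ and yields
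\[
T=\mat{1&0&0\\0&-2M&-M\\0&0&-1/2},\qquad\wh Q=[a/2,\ -v/2,\ e_5].
\]
These columns are orthonormal to working precision, so the iteration stops.
However, they are all orthogonal to $f$. The column $x_3$, of norm $\sqrt5$, is
at distance $2$ from their span.

No breakdown, overflow, or underflow signals this failure. It does not
contradict the theorem of Liu and Fasi, whose hypotheses on $\wh U$ and on
$\chi_{\max}/\chi_{\min}$ fail here. Corollary~\ref{cor:lu} does apply, and
Algorithm~\ref{alg:main} gives $\wh Q_2=[a/2,\ -v/2,\ f+e_5]$, which has the
correct range.

\subsection{Effect of triangularity: Rump's method}

For nonsingular $A$, we consider Rump's iteration~\cite{rump09} in the form
\begin{equation}
\label{eq:rump}
W_0=I,\qquad Z_k=\texttt{inv}\bigl(\fl(W_kA)\bigr),\qquad W_{k+1}=Z_kW_k,
\end{equation}
where \texttt{inv} works in precision $\ul$. The aim is to reach
$\norm{I-W_kA}_2<1$. In practice the two products are evaluated in increasing
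precision, and we take them to be exact. Rump perturbs the argument of
\texttt{inv} when the inversion breaks down, which never happens below.

By \emph{Doolittle inversion} we mean LU factorization with partial pivoting
followed by forward and back substitution, where each inner product is formed
before it is subtracted.

\begin{theorem}[Cycles of Rump's method]
\label{thm:rump}
Let $M=4/\ul$ and
\[
K=\mat{1&1\\-1&-1},\quad
G=\mat{MK&-(2M)^{-1}I_2\\2MI_2&-MK},\quad
H=\mat{1&1\\1&-1},\quad B=\diag(H,H).
\]
\begin{enumerate}
\item[(a)] Let $A=I_4+G$, and let \texttt{inv} be Doolittle inversion or the
correctly rounded inverse. Then every $Z_k$ is the exact inverse of
$\fl(W_kA)$, and $W_kA=I_4+(-1)^kG$ for all $k$.
\item[(b)] With the correctly rounded inverse, \eqref{eq:rump} has period two
and fails to converge on a nonempty open set of $4\times4$ matrices.
\item[(c)] The nonsingular matrix
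$A=\left[\begin{smallmatrix}I_4&-B\\B^{-1}&G\end{smallmatrix}\right]$ is
representable in precision $\ul$. With Doolittle inversion, no pivot vanishes,
every $Z_k$ is nonsingular, and $\norm{I_8-W_kA}_2\ge M$ for all $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:rump}.
\end{proof}

The matrices in~(a) and~(c) have condition numbers of order $\ul^{-2}$, for
which the usual estimate predicts two or three steps. Transposing~(a) gives a
nonconvergent run of Algorithm~\ref{alg:main}, without the safeguard, in which
$u=0$ and $T_k=\fl(\wh Q_k)$. These $T_k$ are nonsingular and
satisfy~\eqref{eq:factor} with $\gamma=1$ and $\theta=\ul$. Thus
Theorem~\ref{thm:main} is false for factors that are not triangular.

\begin{remark}
The cycle depends on the order of evaluation in \texttt{inv}. A cruder failure
does not. If $A$ has rows $(2,2,0)$, $(0,1/M,1)$, and $(1,1,1)$, then LU
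factorization and substitution commit only the rounding $\fl(1-M)=-M$, in any
order. The first two rows of $Z_0$ are then $\mp M(1/2,1,-1)$, so $W_k$ is
singular for all $k\ge1$.
\end{remark}

\section{Conclusions and future work}

Repeated preconditioning need not improve the condition number at each step. It
converges nonetheless, under~\eqref{eq:rate}, when the factors are triangular
and columnwise backward stable and the preconditioned matrix is recomputed from
the input. For Algorithm~\ref{alg:main}, this removes
assumption~\eqref{eq:law} and provides a stopping test based on an $n\times n$
matrix. Without recomputation the range can be lost, and without triangularity
the iteration can cycle.

Three questions are left open. First, the dimensional factors
in~\eqref{eq:rate} and~\eqref{eq:lambda} are worst-case ones, and they exclude
the large binary32 experiments of~\cite{lifa26}. Second, we do not know whether
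mpLUCQR or mpHQR with the safeguard can need a number of steps proportional to
$n$ in round-to-nearest arithmetic, as plain LU does. Third, our results do not
decide whether the nontriangular form of mpEVDQR always converges with the
absolute value correction.

\appendix

\section{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:stop}}
\label{app:main}

We consider one pass through the loop and drop the subscripts $k$ and $2$. Let
$R'$ be the computed product $TR$. The bounds of~\cite{jeru13,ruje14} for
substitution and matrix multiplication are
\begin{equation}
\label{eq:errors}
\abs{\wh QR-X}\le nu\abs{\wh Q}\abs R,\qquad\abs{R'-TR}\le nu\abs T\abs R.
\end{equation}
In particular, $R'$ is nonsingular. We follow the exact matrices
\[
Q=XR^{-1},\qquad\wt T=R'R^{-1},\qquad Q'=X(R')^{-1}=Q\wt T^{-1},
\]
and we set $\omega=\omega_Q$ and
\[
\xi=5\gamma^2n^2u\kappa(X),\qquad\epsilon=\theta+6\gamma^2\xi,\qquad
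b=2\gamma^2\sqrt n.
\]
By~\eqref{eq:rate}, $20\gamma^3b\epsilon=\varrho<1$. Hence $\theta<1/40$ and
$\xi<1/240$.

Let $V_j=\operatorname{span}(e_1,\dots,e_j)$. We say that $R$ is
\emph{$j$-settled} if
\begin{equation}
\label{eq:settled}
\frac4{5\gamma}\norm z\le\norm{Qz}\le\frac{4\gamma}3\norm z,\qquad z\in V_j.
\end{equation}
This property depends only on the first $j$ columns of $R$, and every $R$ is
$0$-settled. It implies that
\begin{equation}
\label{eq:omega}
\omega(z)\le b\norm{Qz},\qquad z\in V_j.
\end{equation}
The first lemma shows that the working-precision errors are harmless up to and
including the first unsettled column, however bad that column is.

\begin{lemma}[Working-precision errors]
\label{lem:errors}
If $R$ is $(j-1)$-settled, then $\norm{\wh q_i-q_i}\le2\xi\norm{q_i}$ for
$i\le j$, and
\begin{equation}
\label{eq:effective}
\norm{Qz}\le\gamma\norm{\wt Tz}+\epsilon\omega(z),\qquad
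\norm{\wt Tz}\le\gamma\norm{Qz}+\epsilon\omega(z),\qquad z\in V_j.
\end{equation}
\end{lemma}

\begin{proof}
Fix $i\le j$. Let $C$ be the leading block of $R$ of order $i-1$, and let $w$
consist of the first $i-1$ entries of $R^{-1}e_i$. Then
$\norm w\le\norm{q_i}/\sigma_{\min}(X)$, and $\norm C\le\frac54\gamma\norm X$
by~\eqref{eq:settled}. The first $i-1$ entries of $Re_i/r_{ii}$ form the vector
$-Cw$. Thus the first $i-1$ entries of $\abs R\abs{R^{-1}}e_i$ are bounded by
$2\abs C\abs w$, the next is $1$, and the rest are zero. Consequently,
\begin{equation}
\label{eq:key}
nu\,\omega\bigl(\abs R\abs{R^{-1}}e_i\bigr)
\le nu\Bigl(\norm{q_i}+\frac{8\gamma}3\,n\norm C\norm w\Bigr)
\le\xi\norm{q_i}.
\end{equation}

Let $d=\max_{i\le j}\norm{\wh q_i-q_i}/\norm{q_i}$. Since
$\wh q_i-q_i=(\wh QR-X)R^{-1}e_i$, the bounds~\eqref{eq:errors}
and~\eqref{eq:key} give $d\le(1+d)\xi$. Therefore $d\le2\xi$. In particular,
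$\wh q_1,\dots,\wh q_j$ are nonzero, so~\eqref{eq:factor} holds on $V_j$ with
$Y=\wh Q$.

For $i\le j$, this gives
$\norm{Te_i}\le(\gamma+\theta)(1+d)\norm{q_i}\le2\gamma\norm{q_i}$. As
$(\wt T-T)e_i=(R'-TR)R^{-1}e_i$, another use of~\eqref{eq:errors}
and~\eqref{eq:key} gives $\norm{(\wt T-T)e_i}\le2\gamma\xi\norm{q_i}$. For
$z\in V_j$, we have shown that
\[
\norm{(\wh Q-Q)z}\le2\xi\omega(z),\qquad
\norm{(\wt T-T)z}\le2\gamma\xi\omega(z),\qquad
\omega_{\wh Q}(z)\le(1+2\xi)\omega(z).
\]
Substitution in~\eqref{eq:factor} proves~\eqref{eq:effective}.
\end{proof}

The first $j-1$ columns of $X$, $Q$, and $Q'$ span the same space. Let $s$ and
$s'$ be the sines of the angles that $q_j$ and $q_j'$ make with this space. Both
are positive, and both equal $1$ when $j=1$.

\begin{lemma}[Progress in the first unsettled column]
\label{lem:progress}
Let $R$ be $(j-1)$-settled.
\begin{enumerate}
\item[(a)] If $i\le j$ and $R$ is $i$-settled, then so is $R'$.
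\item[(b)] Either $R'$ is $j$-settled, or $s<\varrho$ and $s'\ge s/\varrho$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\epsilon\omega(z)\le\norm{Qz}/4$ on $V_i$ for some $i\le j$,
then~\eqref{eq:effective} gives
\[
\frac4{5\gamma}\norm{\wt Tz}\le\norm{Qz}\le\frac{4\gamma}3\norm{\wt Tz},
\qquad z\in V_i.
\]
Since $Qz=Q'\wt Tz$ and $\wt TV_i=V_i$, the matrix $R'$ is then $i$-settled.
Part~(a) follows from~\eqref{eq:omega} and $b\epsilon<1/20$.

For $z\in V_j$, applying~\eqref{eq:omega} to $z-z_je_j\in V_{j-1}$ yields
\begin{equation}
\label{eq:split}
\omega(z)\le b\norm{Qz}+2b\abs{z_j}\norm{q_j}.
\end{equation}
Moreover, $s\abs{z_j}\norm{q_j}\le\norm{Qz}$, so $\omega(z)\le3b\norm{Qz}/s$. If
$s\ge12b\epsilon$, it follows that $R'$ is $j$-settled.

Assume now that $s<12b\epsilon$, which implies $s<\varrho$. Choose $z^*\in V_j$
with $z_j^*=1$ and $\norm{Qz^*}=s\norm{q_j}$. By~\eqref{eq:effective}
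and~\eqref{eq:split},
\[
\abs{\wt t_{jj}}\le\norm{\wt Tz^*}
\le\bigl((\gamma+b\epsilon)s+2b\epsilon\bigr)\norm{q_j}
\le15\gamma b\epsilon\norm{q_j}.
\]
Next take $z=\wt t_{jj}\wt T^{-1}e_j$. Then $z_j=1$, $\wt Tz=\wt t_{jj}e_j$, and
$Qz=\wt t_{jj}q_j'$. Using~\eqref{eq:effective} and~\eqref{eq:split} again, we
obtain
\[
(1-b\epsilon)\norm{Qz}\le\gamma\abs{\wt t_{jj}}+2b\epsilon\norm{q_j}
\le17\gamma^2b\epsilon\norm{q_j}.
\]
Hence $\norm{Qz}\le\varrho\norm{q_j}$. Because $z_j=1$, the distance from $Qz$
to the span of the first $j-1$ columns is $s\norm{q_j}$. Thus
$s'=s\norm{q_j}/\norm{Qz}\ge s/\varrho$.
\end{proof}

The proof needs no lower bound on the pivot $\wt t_{jj}$, because the pivot
affects the length of $q_j'$ but not its angle.

\begin{lemma}[Effect of the safeguard]
\label{lem:safeguard}
Let $R$ be $(j-1)$-settled, with $\norm{Re_i}\le2\gamma\norm{x_i}$ for all $i$.
Then $s\ge1/(4\gamma^2\kappa(X))$, and the safeguard does not change the first
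$j$ columns of $R'$.
\end{lemma}

\begin{proof}
For $i\le j$, the identity $r_{ii}q_i=x_i-\sum_{l<i}r_{li}q_l$
and~\eqref{eq:settled} give
\[
\norm{r_{ii}q_i}\le\Bigl(1+\frac83\gamma^2\Bigr)\norm{x_i}\le4\gamma^2\norm{x_i}.
\]
The vectors $r_{jj}q_j$ and $x_j$ are at the same distance from the span of the
first $j-1$ columns, and this distance is at least $\sigma_{\min}(X)$. The bound
on $s$ follows. We also have $\omega(Re_i)\le7\gamma^2\sqrt n\norm{x_i}$.
Taking $z=Re_i$ in~\eqref{eq:effective} gives
$\norm{R'e_i}\le(\gamma+7/40)\norm{x_i}<2\gamma\norm{x_i}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:progress}(a) and~\ref{lem:safeguard}, if one iterate is
$j$-settled, then so are all later ones. Suppose that $R_k$ is $(j-1)$-settled,
and choose an integer $t\ge1$ with $s\ge\varrho^t$. By
Lemma~\ref{lem:progress}(b), $R_{k+t}$ is $j$-settled. By induction on $j$, all
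iterates from some $N$ onward are $n$-settled. For $j=1$ we can take $t=1$. With
the safeguard, Lemma~\ref{lem:safeguard} lets us take for $t$ the ceiling
in~\eqref{eq:count} for every other $j$.

If $R$ is $n$-settled, Lemma~\ref{lem:errors} gives
$\norm{\wh Q-Q}\le\frac83\gamma\sqrt n\,\xi\le1/(90\gamma)$. The singular values
of $\wh Q$ therefore lie in $[0.78/\gamma,\,1.35\gamma]$. Finally,
$\norm R\le\frac54\gamma\norm X$, and~\eqref{eq:errors} gives
\begin{equation}
\label{eq:residual}
\norm{X-\wh QR}\le n^2u\norm{\wh Q}\norm R.
\end{equation}
These bounds prove~\eqref{eq:result}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stop}]
Let $Y=\wh Q$ have no zero column. By~\eqref{eq:rate},
$\theta\omega_Y(z)\le\norm Y\norm z/(40\gamma^5)$. If $\kappa(Y)\le2\gamma^2$,
this is at most $\norm{Yz}/20$. Then~\eqref{eq:factor} gives
$\kappa(T)\le\frac{21}{19}\gamma^2\kappa(Y)\le3\gamma^4$, so the test is passed
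at step $N$.

Conversely, let $\kappa(T)\le3\gamma^4$. By~\eqref{eq:factor},
$\norm T\ge39\norm Y/(40\gamma)$ and
\[
\frac{13\norm Y}{40\gamma^5}\le\sigma_{\min}(T)
\le\gamma\sigma_{\min}(Y)+\frac{\norm Y}{40\gamma^5}.
\]
Thus $\kappa(Y)\le4\gamma^6$. The residual bound follows
from~\eqref{eq:residual} and $\norm R\le\norm{YR}/\sigma_{\min}(Y)$.
\end{proof}

\section{Proof of Corollary~\ref{cor:lu}}
\label{app:lu}

Consider a call with input $Y$. We treat the Cholesky step as
in~\cite[App.~C]{lifa26}. The computed Gram matrix $\wh G$ satisfies
\[
\norm{\wh G-\wh L\trans\wh L}_2\le mn\ul\norm{\wh L}_2^2
\le\sigma_{\min}(\wh L)^2/64.
\]
After scaling to unit diagonal, its smallest eigenvalue is at least
$63/(65\lambda^2)\ge62n(n+1)u$. Cholesky factorization succeeds whenever this
eigenvalue exceeds $n(n+1)u/(1-2(n+1)u)$~\cite[Thm.~10.7]{high02}. The bound
$\norm{\wh S\trans\wh S-\wh G}_2\le n(n+1)u\norm{\wh S}_2^2$ then gives
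$\norm{\wh S}_2^2\le\frac{65}{63}\norm{\wh L}_2^2$ and
\[
\norm{\wh S\trans\wh S-\wh L\trans\wh L}_2\le\frac2{63}\sigma_{\min}(\wh L)^2.
\]
Hence $\norm{\wh Sw}_2$ and $\norm{\wh Lw}_2$ agree to within a factor $1.02$
for every $w$.

Let $\varepsilon=n^{3/2}\lambda\ul\le1/64$, and let $P$ be the pivoting
permutation. We have $\wh L\wh U=PY+E$ with
$\abs E\le n\ul\abs{\wh L}\abs{\wh U}+\ul P\abs Y$. Since
$\norm{\abs{\wh L}\abs{\wh U}e_j}_2\le\sqrt n\,\lambda\norm{\wh L\wh Ue_j}_2$,
it follows that
\[
\norm{Ee_j}_2\le\frac{2\varepsilon}{1-\varepsilon}\norm{y_j}_2
\le2.04\,\varepsilon\norm{y_j}_2.
\]
The computed product is $\wh S\wh U+F$ with
$\abs F\le nu\abs{\wh S}\abs{\wh U}$, so that
\[
\norm{Fe_j}_2\le1.02\,\varepsilon\norm{\wh L\wh Ue_j}_2
\le1.06\,\varepsilon\norm{y_j}_2.
\]
Thus~\eqref{eq:factor} holds with $\gamma=1.02$ and $\theta=3.2\varepsilon$.
After zero pivots are replaced, it holds with $\theta=5\varepsilon$. The second
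condition in~\eqref{eq:lambda} now implies~\eqref{eq:rate}.\qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

In both constructions, a tiny pivot makes all later columns of $Q$ nearly
parallel, and this permits a tiny pivot at the next step. All iterates satisfy
$\norm{Re_l}_2\le2\norm{x_l}_2$, so the safeguard is never active.

\begin{proof}[Proof of part (a)]
Let $\delta=\eta^{t+1}$ and
$X=[e_1,\ e_1+\delta e_2,\ \dots,\ e_1+\delta e_n]\in\R^{n\times n}$. Frobenius
norms give $\kappa_2(X)\le2n/\delta$. For $2\le j\le n$ and $1\le i\le t$,
define
\[
R^{(j,i)}e_l=
\begin{cases}
x_l,&l<j,\\
(1-\eta^i)e_1+\eta\delta e_j,&l=j,\\
x_l+\eta e_j,&l>j.
\end{cases}
\]
The run starts at $I_n$, visits these $(n-1)t$ matrices in lexicographic order,
and then stays at $X$. For consecutive iterates $R$ and $R'$, we have
$T-Q=(R'-X)R^{-1}$. It therefore suffices to show that
\begin{equation}
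\label{eq:admissible}
\norm{(R'-X)z}_2\le3\eta\norm{Xz}_2
\end{equation}
for a nonzero multiple $z$ of each column of $R^{-1}$.

This is immediate when $R=I_n$ or $R=X$, so let $R=R^{(j,i)}$. The first $j-1$
columns of $R'-X$ vanish, which settles the columns $l<j$. Column $j$ of $R'-X$
has norm at most $2\eta^{i+1}$, and the later ones have norm at most $2\eta$.
For the remaining columns of $R^{-1}$, take
\[
z^{(j)}=e_j-(1-\eta^i)e_1,\qquad z^{(l)}=z^{(j)}-\delta(e_l-e_1)\quad(l>j).
\]
Indeed, $Rz^{(j)}=\eta\delta e_j$ and $Rz^{(l)}=-\delta^2e_l$. For each of these
vectors, $(Xz)_1=\eta^i$ and
$\norm{(R'-X)z}_2\le2\eta^{i+1}+2\eta\delta\le3\eta^{i+1}$. This
proves~\eqref{eq:admissible}. Finally, $q_1=e_1$ and
$\norm{q_j}_2\ge\eta^i/(\eta\delta)\ge\eta^{-2}$.
\end{proof}

\begin{proof}[Proof of part (b)]
Denote the coordinate vectors of $\R^{2n-1}$ by $e_1,\dots,e_n,f_2,\dots,f_n$,
and set $f_1=0$. Let $\eta=\ul/4$, let $\nu\le\eta u/(32\sqrt n)$ be a power of
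two, and put $\sigma_l=\nu^{n+1-l}$. Define
\[
y_1=\sum_{i=1}^ne_i,\qquad
y_l=\sum_{i=l}^ne_i+\sigma_l\Bigl(f_l-\frac12f_{l-1}\Bigr),\qquad
x_1=y_1,\qquad x_l=y_1+\eta y_l\quad(l\ge2).
\]
We have $\norm X_F\le2n$. The top $n\times n$ block of $X$ has an inverse of
norm at most $2\sqrt{2n}/\eta$, which gives the bound on $\kappa_2(X)$.

We claim that for $1\le k\le n-1$ and $j=k+1$, the first row of $R_k$ consists
of ones, and its other nonzero entries are
\begin{equation}
\label{eq:front}
r_{ll}=\eta\quad(2\le l<j),\qquad
r_{ll}=\eta\sigma_l\quad(l\ge j),\qquad
r_{l-1,l}=-\eta\sigma_l/2\quad(l>j).
\end{equation}
The top block of $\fl(X)$ consists of ones, and its bottom block is bidiagonal.
Elimination is exact and gives~\eqref{eq:front} for $k=1$.

Assume that~\eqref{eq:front} holds. Substitution gives $\wh q_l=y_l$ for $l<j$
and $\wh q_j=y_j/\sigma_j$, with no error. For $l>j$, it evaluates
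\[
\bigl(x_l-y_1+\eta\sigma_l\wh q_{l-1}/2\bigr)/(\eta\sigma_l).
\]
In rows $j,\dots,n$, the third term of the numerator is, by induction on $l$,
the power of two $\eta(2\nu)^{j-l}\ge16/u$. It absorbs the other two terms in
any order. The other rows are computed exactly, and we obtain
\[
\wh q_l=2^{j-l}\wh q_j+(f_l-2^{j-l}f_j),\qquad l>j.
\]
All nonzero entries of $\wh Q_k$ are signed powers of two, and its LU
factorization is exact. The columns of $\wh L$ are $y_1,\dots,y_j$ and
$f_l-2^{j-l}f_j$ for $l>j$. The factor $\wh U$ differs from $I_n$ only in the
entries $\wh u_{jl}=2^{j-l}/\sigma_j$ for $l\ge j$. In the product $\wh UR_k$,
each off-diagonal entry of row $j$ with $l>j$ is a sum of two opposite powers of
two, and the diagonal entry is $\eta$. This proves~\eqref{eq:front} for $k+1$.

It follows that
$\kappa_2(\wh Q_k)\ge\norm{\wh q_j}_2/\norm{\wh q_1}_2\ge1/(\nu\sqrt n)\ge1/u$.
In every step, $\norm{\wh L}_F\le2n$. The pivot rows of $\wh L$ form the direct
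sum of a lower triangular matrix of ones and an identity matrix, so
$\sigma_{\min}(\wh L)\ge1/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rump}}
\label{app:rump}

\begin{proof}[Proof of parts (a) and (b)]
Since $K^2=0$, we have $G^2=-I_4$, and $I_4\pm G$ are nonsingular. The diagonal
entries of $G$ are $\pm M$, and the neighboring floating-point numbers are at
distance at least $4$. Therefore
\begin{equation}
\label{eq:cycle}
\fl(I_4\pm G)=\pm G,\qquad(\pm G)^{-1}=\mp G,\qquad(\mp G)(I_4\pm G)=I_4\mp G.
\end{equation}
This proves~(a) for the correctly rounded inverse.

Partial pivoting exchanges the two block rows of $G$ and gives
\[
\mat{2MI_2&-MK\\MK&-(2M)^{-1}I_2}
=\mat{I_2&0\\K/2&I_2}\mat{2MI_2&-MK\\0&-(2M)^{-1}I_2}.
\]
In this factorization and in the substitutions, an inner product with nonzero
terms is of one of two kinds. Either it has a single term and is subtracted from
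zero, or it has two terms that cancel because $K^2=0$. All terms and pivots are
signed powers of two. Thus Doolittle inversion of $\pm G$ is exact.

For~(b), multiply the upper right block of $G$ by $I_2+2K$ and the lower left
block by $I_2-2K$. The new matrix $G$ is representable, has no zero entry, and
still satisfies~\eqref{eq:cycle}. Every $A$ sufficiently close to $I_4+G$ has
$\fl(A)=G$ and $\fl(-GA)=-G$. For such $A$, the iterates $W_k$ alternate between
$I_4$ and $-G$.
\end{proof}

\begin{proof}[Proof of part (c)]
The Schur complement of the leading block of $A$ is $I_4+G$, so $A$ is
nonsingular. Since $B^{-1}=B/2$, the first four pivots come from $I_4$. The
Schur complement is rounded to $G$, which is then factorized as above. The
computed factors are thus the exact factors of $\wt A=A-\diag(0,I_4)$, and
\[
\wt A^{-1}=\mat{I_4+BGB^{-1}&-BG\\GB^{-1}&-G}.
\]
Every inner product in the substitutions has at most two nonzero terms, which
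are signed powers of two of the same modulus. Each one either vanishes or is
subtracted from zero. For the upper left block, this holds because
$HKH^{-1}=2e_2e_1\trans$, so that $BGB^{-1}$ has zero diagonal. Hence
$Z_0=\wt A^{-1}$ and
\[
W_1A=I_8+\wt A^{-1}\diag(0,I_4)=\mat{I_4&-BG\\0&I_4-G}.
\]
Doolittle inversion maps
$\left[\begin{smallmatrix}I_4&*\\0&\pm G\end{smallmatrix}\right]$ to a matrix of
the form $\left[\begin{smallmatrix}I_4&*\\0&\mp G\end{smallmatrix}\right]$,
whatever rounding errors occur in the upper right block. By~\eqref{eq:cycle},
the trailing block of $W_kA$ is $I_4+(-1)^kG$ for all $k\ge1$. Thus every $W_kA$
has an off-diagonal entry of modulus $M$.
\end{proof}

\end{document}
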